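# A Two-Grid Dichotomy for Counterfactual and Semifactual Explanations: Complete and Stable Semantics over Minor-Closed Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual for a labelling of an Argumentation Framework (AF) is a closest labelling that changes the status of a goal argument. A semifactual is a farthest labelling that preserves it. Both are intractable in general, and we ask which directed attack structures are responsible.

We consider AFs laid out, with at most $c$ arguments per vertex, on subdivisions of the digraphs in a class. The class must be closed under deletion, butterfly contraction, and contraction of connected sets that are fed by their own cycles. For complete and stable semantics and every fixed $c\ge2$, two families of grids decide the complexity. If the class omits one *fed grid* and one *ring grid*, the existence, verification and acceptance problems for both kinds of explanation are polynomial. Otherwise they are NP-, coNP- and $\Theta_2^p$-complete, respectively. For $c=1$ the dichotomy holds among the classes that omit a ring grid.

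The main ingredient is a grid theorem. A digraph excluding one grid of each family as a minor has a tree decomposition in which every bag can be cut off from all cycles by $O(\log n)$ vertices. The logarithm is necessary.

## 1 Introduction

Dung's Argumentation Framework represents a dispute as a digraph of arguments and attacks [Dung, 1995]. Its possible outcomes are labellings, which mark each argument as accepted, rejected or undecided. Alfano et al. [2024] proposed to explain one outcome by comparing it with the others, and introduced counterfactual and semifactual explanations for this purpose.

**Example 1.** A traveller chooses between the mutually attacking arguments `train` and `car`, and likewise between `tent` and `hotel`. Both `car` and `hotel` attack the goal `cheap`. Take the stable labelling accepting {`car`, `hotel`}. Its counterfactual accepts {`train`, `tent`, `cheap`}, at distance 5. Its semifactuals accept {`train`, `hotel`} and {`car`, `tent`}, at distance 2. □

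Alfano et al. showed that the associated decision problems are intractable. The next question is on which attack structures explanations can nevertheless be computed.

Undirected measures cannot give the whole answer. An acyclic AF may have huge treewidth, yet it has only one complete labelling. As Example 1 suggests, choices originate in cycles and spread along attacks. What matters is how many independent choices can reach one place and interact there.

In this paper we make this precise for minor-closed classes of digraphs. In such a class there are only two ways to bring enough choices together for hardness. The cycles may feed the rows of an acyclic grid, or they may themselves be the rows.

**Contributions.** The notions of minor and layout are defined in Section 3.

- We prove a dichotomy for the eight explanation problems of Alfano et al. under complete and stable semantics. It covers every minor-closed class when a fixed number $c\ge2$ of arguments may share a vertex. For $c=1$ it covers every such class that omits a ring grid or contains all fed grids.
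- For $c\ge2$ the dichotomy also holds on bipartite AFs, where it extends to preferred and semi-stable semantics. Classical acceptance is always polynomial on these AFs [Dunne, 2007].
- We prove that digraphs excluding a fed grid and a ring grid have logarithmic *choice width*, and that this bound is tight.
- We give an algorithm that is polynomial on the tractable classes without being given a layout or a decomposition.

## 2 Preliminaries

We fix notation and state the published results that we use.

### 2.1 Complexity Classes

The class $\Theta_2^p$ contains the problems decidable in polynomial time with $O(\log n)$ queries to an NP oracle. It is closed under complement. Write $\alpha(H)$ for the independence number of an undirected graph. Deciding whether $\alpha(H_1)\ge\alpha(H_2)$ is $\Theta_2^p$-complete [Spakowski and Vogel, 2000, stated for vertex covers].

### 2.2 Argumentation Framework

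An AF is a finite digraph $\Lambda=\langle A,R\rangle$. We write the labels **in**, **und**, **out** as $1,\frac12,0$. A labelling $\mathcal L$ is *complete* (co) if every argument $a$ satisfies

$$\mathcal L(a)=1-\max\{\mathcal L(b):(b,a)\in R\},\qquad \max\emptyset=0.\tag{1}$$

A complete labelling is *stable* (st) if it never takes the value $\frac12$. It is *preferred* (pr) if its accepted set is inclusion-maximal, and *semi-stable* (sst) if its undecided set is inclusion-minimal. These three semantics coincide on AFs without odd cycles [Dung, 1995].

The distance $\delta(\mathcal L,\mathcal L')$ counts the arguments labelled differently. Fix a semantics $\sigma$, a $\sigma$-labelling $\mathcal L$ and a goal $g$. A *counterfactual* is a closest $\sigma$-labelling $\mathcal L'$ with $\mathcal L'(g)\ne\mathcal L(g)$. A *semifactual* is a farthest one with $\mathcal L'(g)=\mathcal L(g)$. The *explanation problems* are the following.

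- CF-EX: is there a $\sigma$-labelling that changes $g$ and has distance at most $k$?
- CF-VE: is a given labelling a counterfactual?
- CF-CA and CF-SA: is a given argument accepted in some, respectively every, counterfactual?
- SF-EX, SF-VE, SF-CA and SF-SA: the same for semifactuals, with $g$ unchanged and distance at least $k$.

For co and st, the EX problems are in NP, the VE problems are in coNP, and the others are in $\Theta_2^p$ [Alfano et al., 2024, Theorems 1–8].

### 2.3 Digraphs

Paths and cycles are directed, loops count as cycles, and *disjoint* means vertex-disjoint. The terms *connected*, *component*, *adjacent* and *tree decomposition* refer to the underlying undirected graph. A *butterfly contraction* contracts an arc that is the only one leaving its tail or the only one entering its head.

We use the theorems of Menger, Erdős–Szekeres and Ramsey, the last also in product form. We further use four results.

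**(T1)** For every planar graph $\Gamma$ there is $w$ such that every graph of treewidth greater than $w$ has $\Gamma$ as an undirected minor [Robertson and Seymour, 1986].

**(T2)** For every $t$ there is $d$ with the following property. If a digraph has a family of pairwise intersecting strongly connected subgraphs that no $d$ vertices hit, then deletions and butterfly contractions yield the cylindrical grid of order $t$ [Kawarabayashi and Kreutzer, 2015]. This grid has $t$ equally oriented concentric cycles, crossed by $2t$ disjoint paths running alternately outwards and inwards.

**(T3)** For fixed $a$, a bipartite graph with at most $n$ vertices per side and no $K_{a,a}$ has $O(n^{2-1/a})$ edges [Kővári et al., 1954].

**(T4)** Suppose a perfect matching is fixed across each bisection of a set of even size $n$. Then some sequence of $O(\log^2n)$ of these matchings is *mixing* [Khandekar et al., 2009]. That is, consider the walk that at step $i$ crosses its edge of the $i$th matching with probability $\frac12$ and otherwise stays. From any start, it ends at any given element with probability at least $1/(2n)$.

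## 3 The Dichotomy

In this section we define the classes under study and state the main results. We first measure how many choices can influence a set of vertices.

**Definition 1 (Rank).** A *lasso* is a cycle together with a path, possibly trivial, that meets the cycle exactly in its first vertex. The lasso *ends* where the path ends. A set $Z$ *settles* $U$ if it meets every lasso ending in $U$. The *rank* $\rho(U)$ is the least size of such a set. We write $\mathrm{Live}(Z)$ for the set of ends of lassos in $G-Z$. A set $S$ is *free* if $\rho(S)=|S|$.

Rank is monotone and subadditive, and $\rho(U)\le|U|$. Hence subsets of free sets are free. Vertices chosen one each from disjoint cycles form a free set. Every vertex of a lasso reaches its end, and is itself the end of a sub-lasso.

**Definition 2 (Minor).** A *cluster* is a nonempty connected set $Y$ in which every vertex ends a lasso contained in $Y$. A *minor* is obtained by deleting vertices and arcs, by butterfly contractions, and by contracting clusters into single vertices with loops.

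The last operation merges interacting choices into one. Unlike butterfly contraction, it can shorten a path whose arcs alternate in direction.

**Definition 3 (Grids).** For $t\ge3$, take the vertices $(i,j)\in[t]^2$ with all arcs $(i,j)\to(i,j+1)$ and $(i,j)\to(i+1,j)$.

- The *fed grid* $F_t$ has in addition a loop at each $(i,1)$.
- The *ring grid* $R_t$ has in addition the arcs $(i,t)\to(i,1)$.

A digraph is *$t$-gridless* if it has neither $F_t$ nor $R_t$ as a minor.

Within each family, smaller grids are minors of larger ones.

**Definition 4 (Layout).** A *$c$-layout* of an AF on a digraph places each argument at a vertex, with at most $c$ arguments per vertex. Each attack must follow an arc or stay at one vertex. The attacks staying at a loopless vertex must form no cycle. For a class $\mathcal G$, let $\mathcal G[c]$ be the class of AFs with a $c$-layout on a subdivision of a member of $\mathcal G$.

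For minor-closed $\mathcal G$, the class $\mathcal G[1]$ thus consists of the subgraphs of subdivisions of its members, read as AFs.

**Example 2.** The AF of Example 1 has a 2-layout on two looped vertices pointing to a third. It is a cluster of rank 2, settled by {`car`, `hotel`}. □

**Example 3.** For each $k$, the digraphs of treewidth at most $k$ form a minor-closed class omitting large grids of both kinds. So do the digraphs with a feedback vertex set of size at most $k$. Section 7 gives such a class on which both parameters are unbounded. □

**Theorem 1.** *Fix a minor-closed class $\mathcal G$, an integer $c\ge1$ and $\sigma\in\{\mathrm{co},\mathrm{st}\}$. On $\mathcal G[c]$:*

- *if $\mathcal G$ omits some fed grid and some ring grid, then all explanation problems are in P, and a counterfactual (if one exists) and a semifactual can be computed in polynomial time;*
- *if $\mathcal G$ contains all fed grids, or if $c\ge2$ and $\mathcal G$ contains all ring grids, then the EX problems are NP-complete, the VE problems are coNP-complete, and the CA and SA problems are $\Theta_2^p$-complete.*

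*For $c\ge2$, both statements also hold on the bipartite AFs in $\mathcal G[c]$, for every $\sigma\in\{\mathrm{co},\mathrm{st},\mathrm{pr},\mathrm{sst}\}$.*

| The class contains | $c$ | EX | VE | CA, SA |
|---|---|---|---|---|
| neither family in full | $\ge1$ | P | P | P |
| all fed grids | $\ge1$ | NP-c | coNP-c | $\Theta_2^p$-c |
| all ring grids | $\ge2$ | NP-c | coNP-c | $\Theta_2^p$-c |

*Table 1: Counterfactual and semifactual problems on $\mathcal G[c]$ under co and st. The rows are exhaustive for $c\ge2$.*

The tractable side rests on the following parameter.

**Definition 5 (Choice width).** The *choice width* of a digraph is the least $k$ such that some tree decomposition has only bags of rank at most $k$.

**Theorem 2.** *For every $t$ there is a constant $C$ such that every $t$-gridless digraph on $n$ vertices has choice width at most $C(1+\log_2n)$.*

Section 4 proves Theorem 2. Sections 5 and 6 prove the two sides of Theorem 1.

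## 4 The Grid Theorem

The proof has three stages. We show that paths carrying independent choices rarely cross. We deduce that large free sets have sparse cuts. We then use these cuts to halve the number of choices repeatedly, at constant cost in rank each time.

Throughout, $t$ is fixed and constants may depend on it.

### 4.1 Separable Digraphs

Call $G$ *$d$-separable* if, for every nonnegative vertex weighting, some set $Z$ of at most $d$ vertices leaves no strong component of $G-Z$ with more than half of the total weight. This property passes to subgraphs.

Strongly connected sets with more than half of the weight intersect pairwise. Moreover, the cylindrical grid of order $t$ has $R_t$ as a minor. By (T2), all $t$-gridless digraphs are therefore $d$-separable for one constant $d$.

**Lemma 1.** *Let $G$ be a $d$-separable digraph on $n$ vertices.*

*(a) In time $n^{O(d)}$ one can find, for some $m$, both $m$ disjoint cycles and a feedback vertex set of size at most $(3d+2)m$.*

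*(b) For every $Y$ there are disjoint cycles $C_1,\dots,C_m$ and disjoint paths $W_1,\dots,W_m$, with $W_i$ leading from $C_i$ to $Y$ and $m\ge\rho(Y)/(3d+2)$.*

*(c) For every weighting and $0<\varepsilon<1$, some $Z$ with $|Z|\le4d/\varepsilon$ leaves no strong component of $G-Z$ with more than an $\varepsilon$ fraction of the weight.*

*Proof.* (a) Suppose $G$ has a cycle. Choose $Z$ with $|Z|\le2d+1$ and a strong component $H$ of $G-Z$ containing a cycle, with $H$ smallest possible. Let $Z'$ be a separator for unit weights on $Z$. Pick $v\in H$ and put $Z^+=Z\cup Z'\cup\{v\}$.

Suppose $H-Z^+$ has a cycle. It lies in a strong component $H'\subsetneq H$ of $G-Z^+$, which lies in a strong component $D$ of $G-Z'$. Then $H'$ is a strong component after deleting only $Z'\cup\{v\}\cup(Z\cap D)$. That set has at most $2d+1$ vertices, contradicting the choice of $H$.

Thus, for any cycle $C$ in $H$, every cycle meeting $C$ meets $Z^+$. To find such a pair, try all sets $Z^+$ of size at most $3d+2$ and look for a cycle among the vertices that lie on no cycle of $G-Z^+$. Record $C$ and $Z^+$, delete both, and repeat.

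(b) Let $X$ be a minimum feedback vertex set. Any set meeting all paths from $X$ to $Y$ settles $Y$. Menger's theorem therefore gives $\rho(Y)$ disjoint such paths. Let $X'$ be the set of their first vertices. By minimality, $G-(X\setminus X')$ has no feedback vertex set smaller than $X'$. By (a), it has at least $|X'|/(3d+2)$ disjoint cycles, and each of them meets $X'$.

(c) Normalize the total weight to one. At stage $i=0,1,\dots$, halve each strong component of weight greater than $2^{-i-1}$. There are fewer than $2^{i+1}$ of them. Stop after $\lceil\log_2(1/\varepsilon)\rceil$ stages. □

When applying (c), we number the strong components of $G-Z$ in topological order. The *time* of a vertex is the number of its strong component. Time never decreases along a path of $G-Z$.

### 4.2 Consequences of Excluding the Grids

In Lemma 1(b), a path may run through the other cycles. Excluding a ring grid lets us avoid this.

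**Lemma 2.** *For every $k$ there is $N$ such that, in a $t$-gridless digraph, every set $Y$ with $\rho(Y)\ge N$ contains the ends of $k$ disjoint lassos.*

*Proof.* Take $C_i$ and $W_i$ from Lemma 1(b). Colour each pair $i<j$ according to whether $W_i$ meets $C_j$ and whether $W_j$ meets $C_i$. Take a large homogeneous set. If neither intersection occurs, the sets $C_i\cup W_i$ are disjoint and we are done.

Otherwise, the two halves of the homogeneous set give many cycles and many paths, with every path meeting every cycle. Put unit weight on one vertex of each cycle. Apply Lemma 1(c) with $\varepsilon=1/(4t+2k)$, and discard the cycles and paths meeting $Z$. We retain a family $\mathcal W_0$ of paths, as large as we wish. We also retain $2t+k$ strong components of $G-Z$, each containing a cycle that meets all these paths.

Call a cycle *neat* for $\mathcal W\subseteq\mathcal W_0$ if it meets some path of $\mathcal W$, and its intersection with each path of $\mathcal W$ is empty or a single subpath. Each retained component has a neat cycle for each nonempty $\mathcal W$. Indeed, among its cycles meeting $\mathcal W$, take a cycle $C$ with fewest arcs outside $\mathcal W$. If $C$ is not neat, some $W\in\mathcal W$ has a subpath from $u\in C$ to another vertex $v\in C$ with no arc or inner vertex on $C$. Substitute it for the part of $C$ from $u$ to $v$. The new cycle stays in the component. The removed arc leaving $u$ lies outside $\mathcal W$, contradicting the choice of $C$.

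Choose $b_{2t}$ large, put $b_j=kb_{j+1}$, and assume $|\mathcal W_0|\ge b_0$. Given $\mathcal W_j$, look in an unused component for a cycle that is neat for some subfamily of $\mathcal W_j$ and meets at least $b_{j+1}$ of its paths. Call this cycle a *ring*, mark its component used, and let those paths form $\mathcal W_{j+1}$.

Suppose we obtain $2t$ rings. Every remaining path meets each ring in one subpath, and visits the rings in order of time. Repeated use of the Erdős–Szekeres theorem gives $t$ paths that every ring visits in one fixed cyclic order or its reverse. At least $t$ rings agree. Contracting the common subpaths and suppressing subdivision vertices gives $R_t$, a contradiction.

So the process stops at some $j<2t$. List $k$ unused components from latest to earliest. In the $i$th, take a cycle $D_i$ that is neat for the paths of $\mathcal W_j$ avoiding $D_1,\dots,D_{i-1}$. Let $W'_i$ be one of these paths that meets $D_i$. Each step excludes fewer than $b_{j+1}$ paths, so all $k$ steps are possible.

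The cycle $D_i$ and a final segment of $W'_i$ form a lasso ending in $Y$. For $i<i'$, the path $W'_{i'}$ avoids $D_i\cup W'_i$, and $D_{i'}$ is earlier than the whole $i$th lasso. Hence these lassos are disjoint. □

A *linkage* is a family of disjoint paths whose first vertices form a free set.

**Lemma 3.** *There is $a$ such that no $t$-gridless digraph has linkages $\mathcal P,\mathcal Q$ of size $a$ with every path of $\mathcal P$ meeting every path of $\mathcal Q$.*

*Proof.* Suppose otherwise. We use constants $t\ll k\ll m'\ll m\ll b\ll a$, each sufficiently large in terms of the preceding ones. By Lemma 2, we may keep $b$ paths of each linkage so that each starts at the end of a lasso, and the lassos belonging to one linkage are disjoint.

*Ordering the crossings.* Choose a point of $P\cap Q$ for each pair, and regard these $b^2$ distinct points as a matrix. Give them unit weight and apply Lemma 1(c) with $\varepsilon=1/(5m^4)$. Discard a path if it or its lasso meets $Z$. At least $b/2+1$ paths remain in each linkage.

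Choose $m$ of the remaining rows and $m$ of the remaining columns at random. Two chosen points in different rows and different columns have equal time with probability at most $4\varepsilon$. So there is a choice in which no such pair has equal time.

Colour each $2\times2$ submatrix by the time comparisons along its two diagonals. The product Ramsey theorem gives a homogeneous $m'\times m'$ submatrix. In it, points in different rows and columns are ordered in time according to their rows, or according to their columns, possibly in reverse. By symmetry, assume they follow the order of the columns, and that columns correspond to $\mathcal Q$.

Keep every second column. Points in the same row now follow this order too, as comparison with an omitted column shows. We obtain disjoint time intervals $I_1<I_2<\cdots$ such that, within each interval, a subpath of a member of $\mathcal Q$ meets all $m'$ chosen members of $\mathcal P$. Call the latter *wires*.

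*Feeding the wires.* Let $G_0$ be induced by the vertices of time at most $\max I_1$. Let $y_P$ be the last vertex of the wire $P$ in $G_0$. The lasso of $P$, together with $P$ up to $y_P$, lies in $G_0$ and contains a lasso ending at $y_P$. Each vertex belongs to at most two of these unions. So the vertices $y_P$ have rank at least $m'/2$ in $G_0$.

Lemma 2 gives disjoint lassos in $G_0$ ending at $k$ of them. Keep these $k$ wires, and replace their initial parts by these lassos.

*Building rungs.* For $j\ge2$, define a digraph $D_j$ on the $k$ wires. It has an arc from $P$ to $P'\ne P$ if some path with all times in $I_j$ leads from $P$ to $P'$ and has no inner vertex on a wire. Each $D_j$ has a walk through all its vertices. Keep $t^3$ intervals that give the same digraph $D$.

We claim that there are wires $P_1,\dots,P_t$ such that $D$ has a path from each $P_i$ to $P_{i+1}$, with fewer than $t$ arcs and no selected wire as an inner vertex. This is clear if $D$ has a path on $t$ vertices. Otherwise, fix for each pair of wires a path from one to the other; it has fewer than $t$ vertices. As $k$ is large, with positive probability a random set of $t$ wires has no member on the path fixed for two others. The fixed paths orient the pairs of such a set, and a Hamiltonian path of this tournament proves the claim.

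Realize the successive arcs of the path from $P_i$ to $P_{i+1}$ in successive intervals, moving along unselected wires in between. This gives a *rung*: a path of $G$ from $P_i$ to $P_{i+1}$ with no inner vertex on a selected wire. Build rungs $P_1\to P_2,\dots,P_{t-1}\to P_t$ in this order, always in later intervals, and repeat the sweep $t$ times.

The rungs are disjoint and avoid $G_0$. Their ends occur on each wire in order of construction. Contract each wire segment between the arrival and the departure of one sweep, and suppress subdivision vertices. Contract each lasso together with its wire up to the first sweep. The result is $F_t$, a contradiction. □

**Lemma 4.** *There is $w$ such that, for any disjoint clusters in a $t$-gridless digraph, the graph recording which clusters are adjacent has treewidth at most $w$.*

*Proof.* Form a planar graph $\Gamma$ from the $t\times t$ grid by replacing each edge $uv$ with two new vertices $x,y$ and edges $ux,uy,xy,xv,yv$. Take $w$ from (T1).

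If the treewidth exceeded $w$, we would have a model of $\Gamma$ whose branch sets are clusters. For a grid arc $u\to v$, name its two new branch sets so that an arc leads from $x$ to $y$. Merge $x$ into $u$ and $y$ into $v$. Contracting the resulting clusters and deleting everything superfluous gives $F_t$. □

### 4.3 Sparse Cuts

For a vertex set $S$, let $\mathrm{Reach}_S(Z)$ be the set of vertices reachable from $S\setminus Z$ in $G-Z$.

Define a digraph $G_S$ with vertices $v^+,v^-$ for each vertex $v$. Its arcs are:

- $u^+\to v^+$ and $v^-\to u^-$ for each arc $u\to v$;
- $v^+\to v^-$ for each vertex $v$;
- $s^-\to s^+$ for each $s\in S$.

We use the following property.

**(∗)** Vertices $u,v$ lie in one component of $\mathrm{Reach}_S(Z)$ if and only if $G_S$ has a path from $u^-$ to $v^+$ avoiding both copies of $Z$.

Indeed, such a path alternately runs backwards to a vertex of $S$ and forwards from it. So its projection is connected and lies in $\mathrm{Reach}_S(Z)$. Conversely, the two copies of any vertex of $\mathrm{Reach}_S(Z)$ reach each other. Hence the copies of a component form a strongly connected set.

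**Lemma 5.** *There are $\beta>0$ and $n_0$ with the following property. Let $S$ be a free set of size $n\ge n_0$ in a $t$-gridless digraph $G$. Then there are a set $Z$ and a partition $A,B$ of $S\setminus Z$ such that*
$$|Z|<n^{-\beta}\min(|A|,|B|)$$
*and no vertex is reachable in $G-Z$ from both $A$ and $B$.*

*Proof.* Put $\beta=1/(5a)$, with $a$ from Lemma 3. Suppose there is no such cut.

*Matchings.* Let $A_0,B_0\subseteq S$ be disjoint sets of size $m\ge1$. Then $G_S$ has at least $mn^{-\beta}/2$ disjoint paths from $A_0^-$ to $B_0^+$. Otherwise, project a Menger separator to a set $Z$. Let $A$ consist of the vertices of $S$ in components of $\mathrm{Reach}_S(Z)$ that meet $A_0$, and let $B$ be the rest of $S\setminus Z$. By (∗), both have size at least $m/2$, and we have a cut as in the statement.

Call such a family of disjoint paths a *batch*. Repeating on the unmatched vertices, we match $A_0$ perfectly to $B_0$ with $O(n^\beta\log n)$ batches.

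Apply (T4) to a subset $S_0\subseteq S$ of even size $n'\ge n-1$. The mixing sequence uses at most $N=O(n^\beta\log^3n)$ batches. We treat edges from different steps of the sequence as distinct.

*Clusters for the matching edges.* The forward runs of a batch project to disjoint paths starting in $S$. So do its reversed backward runs. Thus each batch gives two linkages.

Apply Lemma 1(b) repeatedly to the part of $S$ not yet reached. Since $S$ is free, after $O(\log n)$ rounds each $s\in S$ has a *support*, consisting of a cycle and a path from that cycle to $s$. Each round gives two more linkages: its paths, and its cycles with one arc removed from each.

For a matching edge $e$, let $Y_e$ be the projection of its path in $G_S$, together with the supports of the vertices $s$ at which this path uses $s^-\to s^+$. Then $Y_e$ is a cluster containing both ends of $e$.

These clusters are assembled from $O(N)$ linkages of size at most $n$. Each constituent path is used for at most $N$ edges, since a batch uses each arc $s^-\to s^+$ at most once. By Lemma 3 and (T3), the number of ordered pairs $(e,f)$ with $Y_e\cap Y_f\ne\emptyset$ is
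$$O(N^4n^{2-1/a})=o(n^2).$$

*Random routes.* For $x,y\in S_0$, sample the walk of (T4) from $x$, conditioned on ending at $y$. Its *route* is the union of the $Y_e$ over the edges crossed. If $x\ne y$, the route is a cluster containing $x$ and $y$.

Let $x,y$ be independent and uniform. By mixing, each trajectory is at most twice as likely as in the unconditioned walk from a uniform start. That walk crosses any given edge with probability $1/n'$. So the route uses any given edge with probability at most $2/n'$. Two independent routes therefore intersect with probability $o(1)$.

Subdivide every edge of $K_{w+2}$ twice, with $w$ from Lemma 4. Map the vertices independently and uniformly to $S_0$, and sample a route for each edge. For large $n$, with positive probability the images are distinct and disjoint edges have disjoint routes.

Let $B_i$ be the union of the routes at the $i$th original vertex, and let $M_{ij}$ be the middle route between $i$ and $j$. The $B_i$ are disjoint clusters. The $M_{ij}$ are disjoint, and $M_{ij}$ meets $B_l$ exactly for $l\in\{i,j\}$.

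Extend $B_i$ and $B_j$ by as many vertices of $M_{ij}$ as possible, keeping them disjoint clusters. No arc leads from them into the remainder of $M_{ij}$. Hence a lasso of $M_{ij}$ ending in the remainder lies inside it. Any component of the remainder would thus be a cluster adjacent to $B_i$ or $B_j$, and could be added. So nothing remains, and $B_i$ and $B_j$ are adjacent.

Doing this for all pairs gives $w+2$ pairwise adjacent disjoint clusters, contrary to Lemma 4. □

### 4.4 From Sparse Cuts to Logarithmic Width

For a set $S$ of looped vertices, let $\rho_S(U)$ be the least number of vertices meeting all paths from $S$ to $U$. If we count only lassos whose cycle is a loop in $S$, then $\rho$ becomes $\rho_S$ and $\mathrm{Live}$ becomes $\mathrm{Reach}_S$.

**Lemma 6.** *There is $K\ge1$ such that every vertex set $U$ of a $t$-gridless digraph admits a set $Z$ with $|Z|\le\rho(U)/2$ for which every connected subset of $U\cap\mathrm{Live}(Z)$ has rank at most $K$. The same holds for $\rho_S$ and $\mathrm{Reach}_S$, for any set $S$ of looped vertices.*

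*Proof.* The argument applies to either way of counting lassos. Put
$$\psi(x)=\max\{0,\tfrac12-Mx^{-\beta}\},\qquad M=\frac{2}{(3/2)^\beta-1},\qquad \psi(0)=0.$$
Choose $K\ge n_0$ so that every $n>K$ has $n^{-\beta}\le\frac13$ and $\psi(2n/3)>0$. For such $n$ we have $\psi(n)-\psi(2n/3)=2n^{-\beta}$.

We prove the bound $|Z|\le n\psi(n)$ by induction on the rank $n$ of $U$. For $n\le K$, take $Z=\emptyset$.

Otherwise let $X$ be a set of $n$ vertices meeting all counted lassos that end in $U$. Any set settling $X$ also meets these lassos, so $X$ is free. Apply Lemma 5 to $X$, obtaining $Z_0,A,B$ of sizes $z,p,q$, with $p\le q$.

Let $U_A$ and $U_B$ be the parts of $U$ reachable in $G-Z_0$ from $A$ and from $B$. They are disjoint and nonadjacent, and they cover $U\cap\mathrm{Live}(Z_0)$. A counted lasso ending in $U_A$ and avoiding $Z_0$ meets $X$ but not $B$. So $U_A$ has rank at most $p+z\le2n/3$. Likewise, $U_B$ has rank at most $q+z<n$.

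Add to $Z_0$ the sets given by induction for $U_A$ and $U_B$. The result has the required property. Its size is at most
$$z+(p+z)\psi(2n/3)+(q+z)\psi(n)\le 2z+n\psi(n)-2pn^{-\beta}\le n\psi(n).\quad\square$$

**Lemma 7.** *Let $H$ be $t$-gridless, and let $S$ be a set of looped vertices from which all of $H$ is reachable. Then $V(H)$ has a partition $(T_s)_{s\in S}$ such that $s\in T_s$, the vertex $s$ reaches all of $T_s$ inside $T_s$, and*
$$\rho_S(T_s)\le K(1+\log_2|S|).$$

*Proof.* We use induction on $|S|$, the empty case being vacuous. Apply the second form of Lemma 6 to $V(H)$, obtaining $Z$ with $|Z|\le|S|/2$.

By Menger's theorem there are disjoint paths from $S$ to $Z$, and a set $S'$ consisting of one vertex on each, such that $S'$ meets all paths from $S$ to $Z$. We may assume that each path meets $S$ only in its first vertex. Call its initial segment up to $S'$ a *trunk*. Put $U=\mathrm{Reach}_S(S')$. Then $U\subseteq\mathrm{Reach}_S(Z)$, and each trunk lies in $U$ except for its last vertex.

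Let $H'$ be $H-U$ with loops added on $S'$. Trunks are clusters, so $H'$ is a minor of $H$. Every path from $S$ to $V(H')$ meets $S'$, and stays in $H'$ from its last vertex in $S'$ onwards. Thus $S'$ reaches all of $H'$. Moreover, on subsets of $V(H')$, the rank $\rho_S$ in $H$ is at most $\rho_{S'}$ in $H'$.

Since $|S'|\le|S|/2$, induction gives a partition $(T'_z)_{z\in S'}$ of $V(H')$ with $\rho_S(T'_z)\le K\log_2|S|$.

For each $s\in S\setminus S'$, start a piece consisting of its trunk without the last vertex, or of $s$ alone if it has no trunk. Grow these pieces along outgoing arcs until they partition $U$. Each piece is connected and lies in $\mathrm{Reach}_S(Z)$, so it has rank at most $K$. Give each $s\in S\cap S'$ the empty piece.

Let $T_s$ be the piece of $s$, together with $T'_z$ if a trunk leads from $s$ to $z$. Subadditivity gives the bound. □

*Proof of Theorem 2.* Choose a maximal family of disjoint cycles of $G$, each of rank at most $K$. Contract them to a set $S$ of looped vertices, obtaining a minor $H$.

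We claim that, for every $Z\subseteq V(H)$, the preimage $U$ of $V(H)\setminus\mathrm{Reach}_S(Z)$ satisfies
$$\rho(U)\le2K|Z|.\tag{2}$$

Some set $Z_1$ of at most $K|Z|$ vertices settles the preimage of $Z$. Let $Z_2$ be given by Lemma 6 for $U$. Suppose that a lasso ending in $U$ avoids $Z_1\cup Z_2$. It avoids the preimage of $Z$. It therefore also avoids the preimage of $\mathrm{Reach}_S(Z)$, since otherwise it would end there.

So its cycle is disjoint from all chosen cycles. That cycle is also a connected subset of $U\cap\mathrm{Live}(Z_2)$, and so has rank at most $K$. This contradicts maximality. Hence $\rho(U)\le K|Z|+\rho(U)/2$, which is (2).

Apply Lemma 7 to the part of $H$ reachable from $S$. The preimages of the sets $T_s$ are disjoint clusters. By (2), each has rank at most $2K^2(1+\log_2n)$. By (2) with $Z=\emptyset$, the remaining vertices form a set of rank zero.

Lemma 4 gives a tree decomposition with at most $w+1$ clusters per bag. Add the remaining vertices to every bag. This proves the theorem with $C=2K^2(w+1)$. □

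## 5 Computing Explanations

We solve a more general problem. In MINCOST, each pair of an argument and a label has an integer cost or is forbidden. The task is to find a complete labelling of least total cost that uses no forbidden pair, or to report that there is none.

**Theorem 3.** *Given $d,k\ge1$, MINCOST on $d$-separable AFs with $n$ arguments and choice width at most $k$ can be solved with $2^{O(dk)}n^{O(d)}$ arithmetic operations. No decomposition is needed as input.*

*Proof.* Say that $Z$ *splits* $A,B$ if no component of $\mathrm{Live}(Z)$ meets both sets. Put $k'=4k(3d+3)$.

*Finding a split.* If some $Z^*$ of size at most $k$ splits $A,B$, we can find a splitting set of size at most $k'$ as follows. Maintain a family of disjoint cycles, initially empty, and let $S$ contain one vertex of each.

Adding to $Z^*$ the representatives of the cycles that it meets gives a set $Z^{**}$ of size at most $2k$, with $\mathrm{Reach}_S(Z^{**})\subseteq\mathrm{Live}(Z^*)$. By (∗), at most $4k$ vertices separate $A^-$ from $B^+$ in $G_S$. Compute a minimum separator, giving up if it is larger, and project it to a set $Z_1$.

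Apply Lemma 1(a) to the subgraph outside $Z_1\cup\mathrm{Reach}_S(Z_1)$. There are two cases.

- It returns more than $|Z_1|$ cycles. Substitute them for the cycles of our family that meet $Z_1$, and repeat. The other cycles lie in $\mathrm{Reach}_S(Z_1)$, so the family stays disjoint and grows. This happens at most $n$ times.
- Otherwise it returns a feedback vertex set $X$ with $|X|\le(3d+2)|Z_1|$. Then $\mathrm{Live}(Z_1\cup X)\subseteq\mathrm{Reach}_S(Z_1)$, so $Z_1\cup X$ splits $A,B$.

*Balancing.* Given $W$ with $|W|\le3k'+3$, we find $Z$ with $|Z|\le k'$ such that each component of $\mathrm{Live}(Z)$ contains at most $2k'+2$ vertices of $W$.

If $|W|\le2k'+2$, take $Z=\emptyset$. Otherwise, recall that every tree decomposition has a bag whose deletion leaves at most half of $W$ in each component. In an optimal decomposition, at most $k$ vertices settle this bag. They split some partition of $W$ into two sets of size at most $2|W|/3$. We try all such partitions.

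*Decomposing.* We build a tree of pairs $(U,W)$, where $U$ is a component of $\mathrm{Live}(W)$ and $|W|\le3k'+3$. At such a node, find $Z$ as above, pick $v\in U$, and put $W^+=W\cup Z\cup\{v\}$.

There is one child for each component $U'$ of $\mathrm{Live}(W^+)$ inside $U$. Let $D$ be the component of $\mathrm{Live}(Z)$ containing $U'$, and give the child the set
$$W'=Z\cup\{v\}\cup(W\cap D).$$
Then $|W'|\le3k'+3$. A lasso that avoids $Z$ and ends in $D$ lies in $D$. Hence $\mathrm{Live}(W')\cap D=\mathrm{Live}(W^+)\cap D$, and $U'$ is a component of $\mathrm{Live}(W')$.

The tree starts from a special root, where $U$ contains all arguments and $W=W^+=\emptyset$. Its children are the components of $\mathrm{Live}(\emptyset)$, with $W'=\emptyset$. Every other node removes its own vertex $v$, so there are at most $n+1$ nodes.

*Dynamic programming.* Let $U^-$ be the set of attackers of $U$ outside $U$, and let $U^+$ be the set of arguments outside $U$ attacked from $U$. Then $U^+\subseteq W$, and $U^-$ avoids $\mathrm{Live}(W)$. Let $O$ be the part of $U$ belonging to no child. Thus $O\cup U^-$ avoids $\mathrm{Live}(W^+)$.

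The arguments outside $W^+\cup\mathrm{Live}(W^+)$ induce an acyclic graph and have no attacker in $\mathrm{Live}(W^+)$. So each labelling of $W^+$ extends uniquely to them by (1). This gives at most $3^{|W^+|}$ *candidates* on $O\cup U^-$, which include the restrictions of all complete labellings.

A *solution* at the node is a labelling of $U\cup U^-$ that satisfies (1) and uses no forbidden pair on $U$. Its cost is summed over $U$. Its *type* records the labels on $U^-$ and, for each argument of $U^+$, the largest label of an attacker in $U$.

We store at most one solution per type, with the following invariant. For every feasible complete labelling, some stored solution has the type of its restriction and no greater cost.

For each candidate, process the children one by one. Choose stored solutions that agree with the candidate on their outside attackers, all of which lie in $O\cup U^-$. For each argument of $W^+$, record the largest label of an attacker in the children processed so far. Keep a cheapest combination for each of the at most $3^{|W^+|}$ resulting vectors.

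Every attack leaving a child ends in $W^+$. So the candidate and the final vector suffice to check (1) on $O$ and to compute the type. Keep a cheapest valid solution of each type obtained.

Replacing a child's solution by one of the same type changes neither these checks nor the type at the parent. The invariant therefore follows by induction, and at the root it gives an optimum. Since $|W^+|=O(dk)$, the time bound follows. □

*Proof of the first item of Theorem 1.* All members of $\mathcal G$ are $t$-gridless for one $t$. Let $\Lambda$ have $n$ arguments and a $c$-layout on a subdivision of $G\in\mathcal G$. After deleting unused parts, $G$ has at most $2n$ vertices. It is $d$-separable, and by Theorem 2 it has choice width $O(\log n)$.

Subdivision does not increase choice width. Put the new vertices of an arc into one bag containing its ends; any set settling its tail settles them too. The subdivision is also $(d+1)$-separable. Move the weight of each new vertex to the tail of its arc, take a separator in $G$, and add the vertex that originally had more than half of the weight, if there is one.

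Now pull bags, settling sets and separators back along the layout. The image of a lasso contains a lasso ending at the image of its end, because a cycle can stay at one vertex only if that vertex has a loop. Strongly connected sets have strongly connected images. So both parameters grow by a factor of at most $c$, and Theorem 3 runs in polynomial time on $\Lambda$.

For counterfactuals, charge 1 for each changed label and forbid $\mathcal L(g)$ at $g$. For semifactuals, charge $-1$ and forbid the other labels at $g$. Under stable semantics, also forbid $\frac12$ everywhere.

The optimum gives an explanation and answers EX and VE. For CA, test whether it can be attained with the queried argument accepted. For SA, test that it cannot be attained with that argument not accepted. On bipartite AFs, pr and sst coincide with st. □

## 6 Hardness

We encode vertex covers in each kind of grid. Let $H$ be an undirected graph on $[p]$ with edges $e_1,\dots,e_m$, where $m\ge1$.

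**Lemma 8.** *In polynomial time one can construct an AF of either of the following kinds:*

1. *bipartite, with a 2-layout on a subdivided grid from whichever family we choose;*
2. *with a 1-layout on a subdivided fed grid.*

*It has arguments $g,x_i,\bar x_i$. Its complete labellings $\mathcal L_\xi$ correspond to the vectors $\xi\in\{0,\frac12,1\}^p$, with $\mathcal L_\xi(x_i)=\xi_i=1-\mathcal L_\xi(\bar x_i)$. They are stable exactly when $\xi$ is Boolean. Write $\mathcal L_0,\mathcal L_1$ for the labellings of the constant vectors. For an integer $\omega$ given by the construction:*

*(A) $\mathcal L_\xi(g)=\min_j\max_{i\in e_j}\xi_i$;*

*(B) for $b\in\{0,1\}$ and $D=\{i:\xi_i\ne b\}$, we have $\delta(\mathcal L_b,\mathcal L_\xi)=\omega|D|+r_b(D)$, where $0\le r_b(D)<\omega$.*

*For the second kind, (A) and (B) are asserted only for Boolean $\xi$. Every other $\xi$ satisfies $\mathcal L_\xi(g)\ne1$ and $\delta(\mathcal L_0,\mathcal L_\xi)\ge\omega(p+1)$.*

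*Proof.* *First kind.* Take $t=\max(p+1,m)$. For $i\le p$, subdivide each forward arc of row $i$ once. Subdivide its loop or closing arc an odd number of times, so that the row has $\omega$ vertices. Place one argument on each vertex and one attack on each arc of the row.

The row's cycle is even, so the row has exactly three complete labellings. The arguments $x_{ij}$ at its grid vertices share a label $\xi_i$. Let $x_i=x_{i1}$, and let $\bar x_i$ be the next argument along the row.

For $i\le p$ and $j\le m$, place a second argument $u_{ij}$ at $(i,j)$. It is attacked by $x_{ij}$ if $i\in e_j$. For $i>1$, join $u_{i-1,j}$ to it by a path of two attacks. Place $g_j$ at $(p+1,j)$, attacked by $u_{pj}$. For $j>1$, join $g_{j-1}$ to it by a path of two attacks. Put $g=g_m$.

By (1), $u_{pj}$ has label $1-\max_{i\in e_j}\xi_i$, which gives (A). The AF is bipartite, with the $x_{ij}$ and $g_j$ on one side and the $u_{ij}$ on the other.

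Choose $\omega$ larger than the number of arguments added after the first $p$ rows were filled. Each of their labels is constant, a min–max expression in $\xi$, or one minus such an expression. Whether a min–max expression differs from $b$ depends only on $D$. This gives (B).

*Second kind.* Turn the loops of the first $p$ rows into even cycles of length $\omega$, and leave the other loops unused. Let $x_i$ be the argument at $(i,1)$, and $\bar x_i$ its successor on the cycle. The rest of the AF will be acyclic.

Regard the rows as registers. A direct attack supplies the negation $1-x$ of its source's label, and a path of two attacks supplies $x$. An argument takes the minimum of the values supplied. So one column can negate a register, copy into it the register above, or replace it by its minimum with the register above, while preserving all others.

Keep a list of values in consecutive registers. Shifting a suffix downwards duplicates an entry. Taking a minimum and shifting the preceding entries downwards merges two adjacent entries. Maxima are obtained by negation.

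Following McColl [1981], adjacent Boolean values can now be combined by exclusive or:
$$x\oplus y=(x\wedge z)\vee(z\wedge y),\qquad z=\neg(x\wedge y).$$
They can then be swapped, by $(x,y)\mapsto(x,x\oplus y,y)\mapsto(y,x)$. Hence every circuit can be evaluated in a grid of polynomial order.

On three-valued inputs, a Boolean output is unaffected when inputs equal to $\frac12$ are replaced by Boolean values. So a swap outputs either the intended value or $\frac12$. By induction, the same holds at every gate of the simulated circuit.

Compute $\varphi=\min_j\max_{i\in e_j}\xi_i$ and $\theta=\min_i\max(\xi_i,1-\xi_i)$, and finally $g=\min(\theta,\varphi)$. The computed $\theta$ is 1 for Boolean $\xi$, and $\frac12$ otherwise.

Choose $\omega$ larger than the number of arguments outside the $p$ cycles. Then lengthen the path from $\theta$ to $g$ by $\omega(p+1)$ arguments, an even number. Their labels are the same for all Boolean $\xi$, and are $\frac12$ for every other $\xi$. All claims follow. □

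*Proof of the second item of Theorem 1.* The upper bounds were recalled in Section 2.2. For the lower bounds, use Lemma 8 with reference labelling $\mathcal L_0$ for counterfactuals and $\mathcal L_1$ for semifactuals. In the second construction, the last sentence of the lemma lets us ignore non-Boolean vectors.

By (A), the goal changes from its value in $\mathcal L_0$ exactly when $D$ is a vertex cover. It keeps its value in $\mathcal L_1$ exactly when $D$ is independent.

*Existence.* Let $s\le p$. By (B), CF-EX with bound $\omega(s+1)-1$ asks for a vertex cover of size at most $s$. SF-EX with bound $\omega s$ asks for an independent set of size at least $s$. Both are NP-hard.

*Acceptance.* Given nonempty graphs $H_1,H_2$, form $H$ from two sides with all edges between them. One side consists of two copies of $H_1$ and one further vertex $v$. The other consists of two copies of $H_2$. Their independence numbers are $2\alpha(H_1)+1$ and $2\alpha(H_2)$. Thus every maximum independent set contains $v$ if $\alpha(H_1)\ge\alpha(H_2)$, and none does otherwise.

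By (B), the set $D$ of a counterfactual is a minimum vertex cover, and that of a semifactual is a maximum independent set. So CF-CA and CF-SA for $\bar x_v$ hold exactly when $\alpha(H_1)\ge\alpha(H_2)$. SF-CA and SF-SA for $x_v$ hold exactly when this fails. All four problems are $\Theta_2^p$-hard.

*Verification.* Let $H_1$ be edgeless on $s$ vertices, and let $I$ be the first side. If $\alpha(H_2)\le s$, then $I$ is the unique maximum independent set. Otherwise it is not maximum.

Distance depends only on $D$. So the Boolean labelling with $D=[p]\setminus I$ is a counterfactual exactly when $\alpha(H_2)\le s$. The one with $D=I$ is a semifactual under the same condition. Both problems are coNP-hard.

For $c\ge2$ we can always use the bipartite construction, which gives the last sentence of the theorem. □

## 7 Discussion

We examine the limits of the two main theorems and some extensions.

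**The logarithm is necessary.** Suppose a digraph has $m$ pairwise intersecting clusters, with each vertex in at most two. By the Helly property of subtrees, every tree decomposition has a bag meeting them all. A set settling that bag must meet every cluster. So the choice width is at least $m/2$.

**Proposition 1.** *Some minor-closed class omits a fed grid and a ring grid, and contains for every $h\ge1$ a digraph with $O(2^h)$ vertices and choice width at least $(h+1)/2$.*

*Proof.* Consider the digraphs $G$ having a vertex set $S$ such that:

1. $G$ remains planar after adding a vertex adjacent to all of $S$;
2. $G-S$ is acyclic;
3. in $G-S$, each vertex has at most one out-neighbour that is not a sink.

Deletion preserves these conditions. So does contracting a connected set that meets $S$, if the new vertex is put in $S$. Every cluster meets $S$.

A butterfly contraction of $u\to v$ outside $S$ preserves the first two conditions. For the third, suppose first that this is the only arc leaving $u$. Then the new vertex has the out-neighbours and the sink status of $v$. Otherwise it has the in-neighbours of the non-sink $u$, and either $v$ is a sink or all other out-neighbours of $u$ are. In both cases the third condition persists. So the class is minor-closed.

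The underlying graphs of large fed and ring grids are subdivisions of 3-connected planar graphs. In them, $S$ would lie on one face of the standard drawing, and would miss some $3\times3$ subgrid. This violates the third condition.

Now take a complete binary tree of depth $h$, directed towards the root, with loops at the leaves. Give every two consecutive vertices of a level a new common out-neighbour. This digraph belongs to the class, with $S$ the set of leaves.

Assign to each inner tree vertex the path reaching it from the rightmost leaf below its left child. For each level, take its vertices, their paths, and the new vertices between them. These $h+1$ clusters intersect pairwise, and each vertex lies in at most two. □

**One argument per vertex.** Theorem 1 leaves open the case where $c=1$ and the class contains all ring grids but not all fed grids. The ring grids themselves behave differently there.

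**Proposition 2.** *MINCOST is polynomial on AFs given with a 1-layout on a subdivided ring grid.*

*Proof.* Fix the labels on row $i-1$. They determine those on the vertical paths to row $i$. If the attacks in row $i$ form no cycle, its labels are determined too. Otherwise they satisfy cyclic equations $v_j=\min(1-v_{j-1},c_j)$ with fixed $c_j$.

Two distinct solutions differ at every position, since agreement propagates. Let $l_j<h_j$ be their two values at position $j$. Then $l_j=1-h_{j-1}$ and $h_j\le1-l_{j-1}$. So the gaps $h_j-l_j$ never increase around the cycle, and are therefore equal. Both solutions thus satisfy $v_j=1-v_{j-1}$ everywhere. At most three labellings do so.

Consequently, each row has at most three more possible labellings than the preceding row. List them row by row, and compute a shortest path through the lists. □

**Other distances and semantics.** MINCOST accepts arbitrary costs for individual labels. The tractable side therefore also covers the weighted distances and multiple goals of Alfano et al.

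On the same classes, one can test in polynomial time whether a complete labelling is preferred: keep its decided labels and minimize the number of undecided arguments. For semi-stability, require only that its decided arguments stay decided. So, even with odd cycles, the EX problems for pr and sst lie in NP on these classes. In general they are $\Sigma_2^p$-complete [Alfano et al., 2024].

## 8 Related Work

The explanation problems and their general upper bounds are due to Alfano et al. [2024]. Kim et al. [2013] studied the related task of adjusting an extension by a bounded number of changes, and Fichte et al. [2026] study diversity of extensions. Artelt et al. [2026] discuss the hardness of both kinds of explanation in explainable AI.

Structural tractability results for AFs include bounded treewidth [Dunne, 2007; Dvořák et al., 2012b], small backdoors [Dvořák et al., 2012a] and bounded backdoor-treewidth [Dvořák et al., 2022]. These are sufficient conditions. The closest published classification is that of Kosub [2008], for fixed points of Boolean dynamical systems on minor-closed classes of undirected graphs. Theorem 1 takes the direction of attacks into account, and by Proposition 1 its tractable side includes classes of unbounded choice width.

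Choice width follows the established practice of measuring bags by a function other than size [Marx, 2010]. Causal treewidth [Darwiche, 2022] likewise exploits functional dependence, in acyclic models.

Several steps of our proofs adapt known methods. Lemma 1(a) is a version of the Erdős–Pósa bound for bounded directed treewidth [Amiri et al., 2016]. Extracting acyclic grids from crossing paths goes back to Reed et al. [1996] and Johnson et al. [2015], and our time-ordered rungs are close to the methods of Hatzel et al. [2026]. Chekuri and Chuzhoy [2016] use the cut-matching game in their work on grid minors. Lemma 6 follows the recursive divisions of Frederickson [1987]. Lemma 7 resembles the logarithmic bound for confluent flows [Chen et al., 2007], where loads are additive. Theorem 3 adapts the separator recursion of Robertson and Seymour [1995] and standard dynamic programming for AFs.

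## 9 Conclusions and Future Work

We have classified counterfactual and semifactual reasoning under complete and stable semantics on $\mathcal G[c]$, for every minor-closed class $\mathcal G$ and every fixed $c\ge2$. Unless P = NP, fed grids and ring grids are exactly the obstructions to polynomial time in this setting. Excluding both forces logarithmic choice width, which suffices to compute explanations.

Two cases remain open. The first is $c=1$ for classes that contain all ring grids but omit a fed grid. Proposition 2 suggests that it needs a finer measure than rank. The second is the exact boundary of polynomial time for preferred and semi-stable semantics in the presence of odd cycles.
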